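# Thompson Sampling and Its Batched Variants Collect the Same Data in Linear Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares Thompson Sampling (TS) with the variant $m$-TS, which refreshes its posterior only every $m$ rounds. Gouverneur et al. [1] analyzed the case $m=2$ and asked whether its regret can be related to that of TS. We answer this for $d$-dimensional linear bandits with Gaussian noise, for every bounded prior and every compact action set. After a common burn-in that does not depend on the horizon, the two algorithms can be coupled so that, with high probability, they collect exactly the same actions and rewards forever, up to a local reordering. Consequently, their worst-case Bayesian regrets differ by at most $d^2(mT)^{1/3}T^{o(1)}$. Regret bounds of order $\sqrt T$ therefore pass between the algorithms with the same leading constant for all batch sizes up to $T^{1/2-\delta}$, and the exponent $1/2$ is sharp. Without structure no such transfer exists: on some bandit problems, 2-TS has constant regret for every prior while TS has linear regret for one of them.

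## 1 Introduction

In a bandit problem, an agent repeatedly picks an action and sees only the reward of that action. Its regret is the reward it loses relative to an agent that knows the environment. Thompson Sampling [3] plays the action that is optimal for a draw from the posterior. In practice, feedback often arrives in batches and the draw comes from an outdated posterior.

Russo and Van Roy [4] bounded the Bayesian regret of TS through the information ratio. Dong and Van Roy [5] derived the rate $O(d\sqrt{T\log T})$ for linear bandits, which was extended to infinite action sets in [2]. To remove the logarithm by chaining, Gouverneur et al. [1] introduced Two Steps Thompson Sampling. They left open whether a bound for this variant can be carried over to TS by relating the two regrets.

Work on batched and delayed TS usually proves a separate upper bound for each variant [6–9]. The closest results to a direct comparison are asymptotic and concern multi-armed bandits. Kalkanlı and Özgür [10] showed that subexponentially growing batches preserve the asymptotic performance of TS. Fan and Glynn [11] showed that small batches preserve its diffusion limit when the gaps are small.

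In this paper, we compare the algorithms themselves, non-asymptotically and uniformly over priors and action sets. A round-by-round coupling cannot be expected to succeed, because the divergence between the two trajectories keeps growing as information is acquired. We show that this divergence lies almost entirely in the *order* of the observations, on which neither the posterior nor the regret depends. This gives:

- an exact coupling of TS and $m$-TS (Theorem 1);
- a two-way transfer of regret bounds (Theorem 2), valid up to the sharp batch-size exponent (Corollary 2).

The $O(d\sqrt T)$ bound of [1] uses that the difference of two rewards is subgaussian at the scale of the distance between the actions. Independent noise does not have this property, and we neither use nor reprove that bound.

Section 2 sets up the problem and Section 3 explains the technique. Section 4 proves the coupling theorem. Section 5 derives its consequences for the regret and gives two counterexamples that mark its limits. Section 6 concludes.

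## 2 Problem setup

The action set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$. The parameter $\Theta$ is drawn from a prior $\mu$ on the ball of radius $B$. In round $t$, the agent plays $A_t\in\mathcal A$ and receives
$$R_t=\langle A_t,\Theta\rangle+G_t,$$
where the $G_t$ are independent standard Gaussians. We call $Z_t=(A_t,R_t)$ a *sample* and write $Z^t=(Z_1,\dots,Z_t)$. We fix a measurable map $\psi^\star(\theta)\in\arg\max_{a\in\mathcal A}\langle a,\theta\rangle$ and set $A^\star=\psi^\star(\Theta)$.

### 2.1 The Bayesian expected regret

**Definition 1 (Bayesian expected regret).** The regret of an algorithm under the prior $\mu$ is
$$\mathrm{REG}_T(\mu)=\mathbb E\sum_{t=1}^T\langle A^\star-A_t,\Theta\rangle .$$
For a family of priors $\mathcal P$, its worst-case regret is $\mathrm{REG}_T(\mathcal P)=\sup_{\mu\in\mathcal P}\mathrm{REG}_T(\mu)$.

A family is *closed* if it contains all posteriors of its members. Examples are the family of all priors on a given parameter set and the family of log-concave priors on the ball.

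### 2.2 Thompson Sampling and its $m$ Steps variant

Let $\mu_t$ be the posterior given $Z^t$, and let $\tau(t)=m\lfloor (t-1)/m\rfloor$. In round $t$, the algorithm $m$-TS draws $\hat\Theta_t\sim\mu_{\tau(t)}$ with fresh randomness and plays $A_t=\psi^\star(\hat\Theta_t)$. Its regret is denoted $\mathrm{REG}^{m\text{-TS}}_T$. The case $m=1$ is TS, and $m=2$ is the algorithm of [1].

### 2.3 Notation

We write $|\cdot|$ for the Euclidean norm and $|a|_V^2=a^\top Va$. The squared Hellinger distance is $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex and satisfies $\mathsf h^2/2\le \mathrm{TV}\le\mathsf h$.

Constants $C$ depend only on $B$, and constants $C_\delta$ only on $B$ and $\delta$. They may change from line to line.

Finally, let $\Delta(\mu)=\mathbb E_\mu\langle A^\star,\Theta\rangle-\langle\mathbb E_\mu A^\star,\mathbb E_\mu\Theta\rangle$. A round that samples from $\mu_s$ has expected regret $\mathbb E\Delta(\mu_s)$.

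## 3 Regular Sampling Rules and the Transport Technique

For even $T$, the chain rule shows that the Kullback–Leibler divergence from the law of $Z^T$ under TS to its law under 2-TS equals
$$\sum_{t\le T,\ t\text{ odd}} \mathrm I(A^\star;Z_t\mid Z^{t-1}).$$
With a continuum of actions, this sum is in general unbounded in $T$, however many initial terms are discarded. We therefore compare coarser objects.

### 3.1 Unordered data

**Definition 2 (Unordered data).** The *unordered data* of an interval of rounds is the multiset of its samples.

In each round, the action distribution of $m$-TS differs from that of TS by a signed measure, which we regard as a *debt*. Paying each debt immediately costs the divergence above. Once the order is forgotten, a debt can instead be forwarded to a later round by exchanging two samples. Since posteriors are martingales, the forwarded debts mostly cancel, and the remainder can be paid slowly at little cost.

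The difficulty is that an exchange alters the posteriors in between, and so creates new debts. We derive an exact linear recursion for these debts and show that it is stable.

This technique has several antecedents. De Bernardini, Gallesco and Popov [12] showed that forgetting the order can bring a Markov chain close to an i.i.d. sequence. Integration by parts through displacing arrival times is due to Carlen and Pardoux [13]. Spreading a perturbation over the remaining time is the idea behind the Bismut–Elworthy–Li formula [14].

### 3.2 Regular sampling rules

Let $p$ be a probability measure on $\mathcal A$. A *sampling rule* consists of a statistic $\xi:\mathcal A\times\mathbb R\to\mathbb R^k$ and a family of $p$-densities $\rho(x,\cdot)$ indexed by $x\in\mathbb R^k$. Put $X_t=\sum_{s\le t}\xi(A_s,G_s)$. When run with batch size $m$, the rule draws $A_t$ from $\rho(X_{\tau(t)},\cdot)$.

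**Definition 3 (Regular rule).** A sampling rule is *$(\Lambda,\varepsilon)$-regular* if:

1. for some function $w$, we have $|\xi(a,g)|\le w(a)$, $|\mathbb E\,\xi(a,G)|\le w(a)^2$ and $\int w^2dp\le\varepsilon$;
2. $1/\Lambda\le\rho\le\Lambda$, and the gradient and Hessian of $\rho$ in $x$ have norm at most $\Lambda$.

The next proposition is the core of the paper.

**Proposition 1 (Transport).** *There is a numerical constant $c_0\ge2$ with the following property. Consider a $(\Lambda,\varepsilon)$-regular rule, where $\Lambda\ge 2\log(2n)$ is an integer and $\Lambda^{c_0}(n+m^2)\varepsilon\le1$. The laws of the multiset $\{(A_t,G_t)\}_{t\le n}$ under batch sizes $1$ and $m$ satisfy*
$$\mathsf h^2\le\Lambda^{c_0}m^2\varepsilon+2n2^{-\Lambda}.$$

The proof is given in Appendix B.1. For ordered samples, the corresponding bound is of order $nm\varepsilon$. Thus a whole window of $n$ rounds costs about as much as a single batch.

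### 3.3 Thompson Sampling over one window

After a truncation, TS is a regular rule. This gives the following statement, proved in Appendix B.2. Throughout, $b=2(3+B)$.

**Proposition 2 (One window).** *For every $K\ge1$ there is $\kappa_K$, with $1\le\kappa_K\le\exp(C\log^{3/4}(2K))$, such that the following holds. Suppose that a positive definite matrix $U$ satisfies $|Ua|\le b$ on $\mathcal A$, and $|U^{-1}(\theta-\theta')|\le1$ for all $\theta,\theta'$ in the support of the prior. Let $\varepsilon\ge\mathbb E|UA^\star|^2$ and $n\le K$. If $\kappa_K(n+m^2)\varepsilon\le1$, then the laws of the unordered data of the first $n$ rounds under TS and $m$-TS satisfy*
$$\mathsf h^2\le\kappa_Km^2\varepsilon+CK^{-2}.$$

## 4 Main result

Let $N$ be a positive multiple of $m$. We consider two situations.

- **Burn-in.** The prior is arbitrary. Both algorithms follow the same rule, either TS or $m$-TS, for $N$ rounds. One then continues with TS and the other with $m$-TS.
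- **Weak signal.** The support of the prior has diameter at most $N^{-1/2}$. The two algorithms are TS and $m$-TS from the first round.

For $K=N,2N,4N,\dots$, cut the *epoch* $(K,2K]$ into *windows* of length $m\lceil\sqrt K\rceil$, the last one possibly shorter. In the weak signal situation, cut $(0,N]$ in the same way, with $K=N$. If the horizon $T$ is finite, the last window ends at $T$.

Let $\mathcal D_T$ consist of $\Theta$, the burn-in samples if there are any, and the unordered data of each window.

**Theorem 1 (Coupling).** *In both situations, for every $\delta>0$ and every $T\le\infty$, the laws of $\mathcal D_T$ under the two algorithms satisfy*
$$\mathsf h^2\le C_\delta\, d^2\,m\,N^{-1/2+\delta}.$$
*In particular, the algorithms can be coupled so that, with probability at least $1-C_\delta\, d\sqrt m\,N^{-1/4+\delta}$, they collect the same samples in every window.*

**Proof.** We may assume that $m\le\sqrt N$, since otherwise the bound is trivial. We may also assume that $T<\infty$, since the Hellinger distance between infinite sequences is the limit of the distances between their initial segments. The posterior is the same function of the unordered data under both algorithms, so $\Theta$ can be dropped from $\mathcal D_T$.

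Under either algorithm, the conditional law of the data of a window depends only on the posterior at its start. Let $h_j$ be the squared Hellinger distance between these two conditional laws for window $j$.

Fix an epoch $(K,2K]$, and write $n=m\lceil\sqrt K\rceil$ and $\kappa=\kappa_K$. Then $m^2\le n\le 2K$, and the epoch has at most $3K/n$ windows, each of length at most $K$.

Lemma 3 provides confidence sets $\mathcal O_t$, matrices $U_t$, and a nonnegative supermartingale $\varepsilon_t=\mathbb E[|U_tA^\star|^2\mid Z^t]$. With $\zeta_t=\mu_t(\mathcal O_t^c)$, they satisfy
$$\mathbb E\zeta_t\le K^{-3},\qquad \mathbb E\varepsilon_K\le\bar\varepsilon:=Cd^2\log^2(4K)/K .$$

Consider a window $j$ that starts after round $t$, and suppose that $\varepsilon_t\le1/(4\kappa n)$. If $\zeta_t\le1/2$, Proposition 2 applies to the prior $\mu_t(\cdot\mid\mathcal O_t)$ with $\varepsilon=2\varepsilon_t$. Lemma 2 and the triangle inequality then give
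$$h_j\le C\big(\kappa m^2\varepsilon_t+K^{-2}+K\zeta_t\big).\tag{1}$$
If $\zeta_t>1/2$, then (1) is trivial. Summing over the windows of the epoch,
$$
\begin{aligned}
\mathbb E\min\Big\{1,\sum_jh_j\Big\}
&\overset{(a)}{\le}\mathbb P\Big[\max_{K\le t\le2K}\varepsilon_t>\frac1{4\kappa n}\Big]+C\,\frac Kn\,\kappa m^2\bar\varepsilon+\frac CK\\
&\overset{(b)}{\le}C\kappa\bar\varepsilon\Big(n+\frac{Km^2}{n}\Big)\\
&\overset{(c)}{\le}C_\delta\,d^2mK^{-1/2+\delta}.
\end{aligned}
$$
Here (a) follows from (1), (b) from the maximal inequality for nonnegative supermartingales, and (c) from the choice of $n$ and $\kappa_K=K^{o(1)}$.

The same estimate holds for the initial epoch of the weak signal situation. There we take $U_t=N^{-1/2}I$, so that $\varepsilon_t\le1/N$, and we take $\mathcal O_t$ to be the support of the prior.

By Lemma 1, $\mathsf h^2$ is at most $81$ times the sum of these estimates over the epochs. For $\delta<1/2$ this is a convergent geometric series, and the claim for larger $\delta$ follows. ∎

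## 5 Applications to the regret of linear bandit problems

We first compare the two regrets prior by prior.

**Corollary 1 (Fixed prior).** *In both situations of Theorem 1, the regrets of the two algorithms after $T$ rounds differ by at most*
$$Cm+C_\delta\,d^2\sqrt{mT}\,\log(4T)\,N^{-1/4+\delta}.$$

**Proof.** Both algorithms refresh their posterior at every multiple of $m$. We claim that, for each of them,
$$\Big|\mathrm{REG}_T-m\sum_{0\le t<T,\ m\mid t}\mathbb E\Delta(\mu_t)\Big|\le3Bm.\tag{2}$$
Let $\bar a_t$ and $\bar\theta_t$ be the posterior means of $A^\star$ and $\Theta$. Both are martingales, so
$$\mathbb E\Delta(\mu_t)-\mathbb E\Delta(\mu_{t+i})=\mathbb E\langle\bar a_{t+i}-\bar a_t,\ \bar\theta_{t+i}-\bar\theta_t\rangle .$$
Fix $i<m$ and sum the absolute values over the multiples $t$ of $m$. The Cauchy–Schwarz inequality and the orthogonality of martingale increments bound this sum by $B$. An incomplete last batch adds at most $2Bm$. This proves (2).

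Now apply Theorem 1 with horizon $t\ge1$, and write $\mathbb E$ and $\mathbb E'$ for the two algorithms. Since $\mu_t$ is a function of $\mathcal D_t$, the Cauchy–Schwarz inequality and Lemma 3 give
$$|\mathbb E\Delta(\mu_t)-\mathbb E'\Delta(\mu_t)|\le\mathsf h\sqrt{2\mathbb E\Delta(\mu_t)^2+2\mathbb E'\Delta(\mu_t)^2}\le C\,\mathsf h\,\frac{d\log(4t)}{\sqrt t}.$$
Inserting this in (2) completes the proof. ∎

For worst-case guarantees the burn-in can be removed. This answers the question of [1].

**Theorem 2 (Transfer of regret bounds).** *For every action set, every closed family of priors $\mathcal P$, every $m\le\sqrt T$ and every $\delta>0$,*
$$\big|\mathrm{REG}^{m\text{-TS}}_T(\mathcal P)-\mathrm{REG}^{\mathrm{TS}}_T(\mathcal P)\big|\le C_\delta\,d^2\,(mT)^{1/3}\,T^\delta .$$

**Proof.** Let $\alpha$ and $\alpha'$ be the two algorithms, in either order, and let $\mu\in\mathcal P$. Let $N$ be the smallest multiple of $m$ that is at least $(mT)^{2/3}$. Consider the algorithm that follows $\alpha$ for $N$ rounds and $\alpha'$ afterwards.

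By (2) and Lemma 3, its first $N$ rounds cost at most $Cm+Cd\sqrt N\log(4N)$. Since $\mu_N\in\mathcal P$, the remaining rounds cost at most $\mathrm{REG}^{\alpha'}_T(\mathcal P)$. Corollary 1 compares this algorithm with $\alpha$ and gives
$$\mathrm{REG}^\alpha_T(\mu)\le\mathrm{REG}^{\alpha'}_T(\mathcal P)+Cm+Cd\sqrt N\log(4N)+C_\delta d^2\sqrt{mT}\log(4T)N^{-1/4+\delta}.$$
Each of $m$, $\sqrt N$ and $\sqrt{mT}N^{-1/4}$ is $O((mT)^{1/3})$. Take the supremum over $\mu$ and rename $\delta$. ∎

In particular, the worst-case regrets of TS and 2-TS differ by at most $d^2T^{1/3+o(1)}$. The range of batch sizes is sharp on every nontrivial action set.

**Corollary 2 (Sharp threshold).** *Let $|\mathcal A|\ge2$, let $\mathcal P$ be the family of all priors on the ball of radius $B$, and let $m=\lceil T^\gamma\rceil$. Then*
$$\lim_{T\to\infty}\frac{\mathrm{REG}^{m\text{-TS}}_T(\mathcal P)}{\mathrm{REG}^{\mathrm{TS}}_T(\mathcal P)}=\begin{cases}1,&0\le\gamma<1/2,\\ \infty,&1/2<\gamma\le1.\end{cases}$$

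**Proof.** Let $u$ be a unit vector along which $\mathcal A$ has width $W>0$.

Under the uniform prior on $\pm u/(2\sqrt T)$, Pinsker's inequality shows that the two laws of the data are within total variation $1/2$. Hence $\mathbb P[\hat\Theta_t\ne\Theta]\ge1/4$, and $\mathrm{REG}^{\mathrm{TS}}_T(\mathcal P)\ge W\sqrt T/8$ for large $T$. Theorem 2 gives the first case.

Under the uniform prior on $\pm Bu$, the first batch of $m$-TS costs $mBW/2$. By Lemma 3, TS has regret at most $Cd\sqrt T\log(4T)$ for every prior. This gives the second case. ∎

The last two results show that the burn-in and some structure on the rewards are both needed. They are proved in Appendices B.3 and B.4.

**Proposition 3 (The burn-in is needed).** *There are $B,c>0$ such that, for all large $T$, some linear bandit with $d=3$ has a prior $\mu$ with*
$$\mathrm{REG}^{\mathrm{TS}}_T(\mu)-\mathrm{REG}^{2\text{-TS}}_T(\mu)\ge c\sqrt T.$$

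**Proposition 4 (No transfer without structure).** *For every $T$, there is a bandit problem with finitely many actions and parameters, and deterministic rewards in $[0,1]$, in which 2-TS has regret at most $6$ for every prior, while TS has regret at least $T/4$ for the uniform prior.*

## 6 Conclusion

In linear bandits, a stale posterior changes the order in which Thompson Sampling collects its data, but after a burn-in it rarely changes the data. A worst-case regret bound can therefore be proved for whichever of TS and $m$-TS is more convenient.

We do not know whether the error $(mT)^{1/3}$ in Theorem 2 is optimal. It also remains open whether the leading constant survives batches that start small and grow faster than $\sqrt t$, and whether the coupling extends to logistic rewards.

## Appendix A: Additional Lemmata

The first lemma is a form of Hellinger subadditivity, in the spirit of [15].

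**Lemma 1.** *Let $P$ and $Q$ be laws of a finite sequence. Let $h_j$ be the squared Hellinger distance between their conditional laws of the $j$th term given the past. Then $\mathsf h^2(P,Q)\le81\,\mathbb E_P\min\{1,\sum_jh_j\}$.*

**Proof.** Put $s=\mathbb E_P\min\{1,\sum_j h_j\}$. Let $Q'$ use the kernel of $Q$ at step $j$ if $h_1+\dots+h_j\le1$, and the kernel of $P$ otherwise. Let $h'_j$ be the squared distances between the kernels of $P$ and $Q'$. Their sum $S$ satisfies $S\le1$ and $\mathbb E_PS\le s$.

Let $Z$ be the product of the square roots of the conditional likelihood ratios of $Q'$ to $P$. Let $\Pi=\prod_j(1-h_j'/2)$, so that $\Pi\ge1-S/2\ge1/2$. Successive conditioning gives $\mathbb E_P[Z/\Pi]=1$. With $x=\mathsf h(P,Q')$, we have $\mathbb E_P(Z-1)^2\le x^2$, and so
$$x^2=2\,\mathbb E_P\Big[Z\,\frac{1-\Pi}{\Pi}\Big]\le2\,\mathbb E_P[ZS]\le2s+2x\sqrt s .$$
Thus $x\le3\sqrt s$.

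The measures $Q$ and $Q'$ agree outside $F=\{\sum_jh_j>1\}$, and $P(F)\le s$. Therefore
$$\mathsf h(Q,Q')\le\sqrt{2Q'(F)}\le\sqrt2\big(\sqrt{P(F)}+x\big)\le6\sqrt s .$$
The triangle inequality concludes the proof. ∎

**Lemma 2.** *Let $\mu(\mathcal O^c)=\zeta<1$. For every $m$, the laws of $Z^n$ under $m$-TS with the priors $\mu$ and $\mu(\cdot\mid\mathcal O)$ are within total variation $(n+1)\zeta$.*

**Proof.** Under $\mu$, each of $\Theta,\hat\Theta_1,\dots,\hat\Theta_n$ has marginal law $\mu$. So all of them lie in $\mathcal O$ with probability at least $1-(n+1)\zeta$. Conditioning the prior on $\mathcal O$ increases the prior and every posterior on $\mathcal O$. On this event, the first joint law is therefore dominated by the second. ∎

**Lemma 3.** *Fix $K\ge1$, and run Thompson Sampling with any deterministic set of refresh times. For $t\le2K$, there are $Z^t$-measurable sets $\mathcal O_t$ and positive definite matrices $U_t$ such that:*

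1. *$\mathbb P[\Theta\notin\mathcal O_t]\le K^{-3}$, $|U_ta|\le b$ on $\mathcal A$, and $|U_t^{-1}(\theta-\theta')|\le1$ for $\theta,\theta'\in\mathcal O_t$;*
2. *$\varepsilon_t=\mathbb E[|U_tA^\star|^2\mid Z^t]$ is a supermartingale;*
3. *$\mathbb E\varepsilon_K$ and $\mathbb E\Delta(\mu_K)^2$ are at most $Cd^2\log^2(4K)/K$.*

**Proof.** Let $\beta=d\log(4K)$, $V_t=\beta I+\sum_{s\le t}A_sA_s^\top$ and $\tilde\theta_t=V_t^{-1}\sum_{s\le t}R_sA_s$. By [16, Theorem 2 and Lemma 10], with probability at least $1-K^{-3}$,
$$|\tilde\theta_t-\Theta|_{V_t}\le\sqrt{d\log(1+t)+6\log K}+B\sqrt\beta\le b\sqrt\beta/2 .$$
Let $\mathcal O_t=\{\theta:|\tilde\theta_t-\theta|_{V_t}\le b\sqrt\beta/2\}$ and $U_t=b\sqrt\beta\,V_t^{-1/2}$. This gives the first claim. The second holds because $V_t$ is increasing.

The matrix $V_{s-1}$ is determined by the data at the last refresh before round $s$ and the actions drawn since then. Given these, $A^\star$ and $A_s$ have the same law. The elliptical potential lemma [16, Lemma 11] therefore yields
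$$K\,\mathbb E|A^\star|^2_{V_K^{-1}}\le\mathbb E\sum_{s\le K}|A_s|^2_{V_{s-1}^{-1}}\le2d\log(1+K),$$
which bounds $\mathbb E\varepsilon_K$.

Finally, for an independent draw $\Theta'\sim\mu_K$,
$$\Delta(\mu_K)=\mathbb E[\langle A^\star,\Theta-\Theta'\rangle\mid Z^K]\le\sqrt{\varepsilon_K}+4B\mu_K(\mathcal O_K^c).$$
Squaring and taking expectations proves the last claim. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 1

In this proof, $x\lesssim y$ means $x\le\Lambda^cy$ for a numerical constant $c$ that does not depend on $c_0$. The constant $c_0$ is chosen last. We freely use $(n+m^2)\varepsilon\le1$ and $\log(2n)\lesssim1$.

Let $L=\Lambda m$ and $\xi_t=\xi(A_t,G_t)$. Let $\mathcal F_t$ be generated by the first $t$ pairs $(A_s,G_s)$; it is trivial for $t\le0$.

**Step 1: carrier rounds.** We will only exchange samples that carry little information. Define
$$\mathcal Q=\{a:25\Lambda^2w(a)\le L^{-1/2}\}.$$
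By Markov's inequality, $p(\mathcal Q^c)\lesssim m\varepsilon$, so $p(\mathcal Q^c)\le1/(4\Lambda)$ for large $c_0$. Hence $\pi(x)=\int_{\mathcal Q}\rho(x,\cdot)\,dp$ is at least $3/4$, and its first two derivatives have norm at most $1/4$. It follows that
$$\rho^1=\rho\,\mathbb 1_{\mathcal Q}/\pi\qquad\text{and}\qquad\rho^0=2\rho-\rho^1$$
are densities. They satisfy condition 2 of Definition 3 with $5\Lambda$ in place of $\Lambda$, on $\mathcal Q$ and on $\mathcal A$ respectively.

Toss a fair coin for every round in advance. On heads, round $t$ is a *carrier* and uses $\rho_t=\rho^1$. Otherwise it uses $\rho_t=\rho^0$. This leaves the law of the samples unchanged. Except with probability $n2^{-\Lambda}$, any $\Lambda$ consecutive rounds contain a carrier. By convexity, it suffices to fix such a pattern and prove that $\mathsf h^2\lesssim m^2\varepsilon$.

The *target* $J(t)$ of round $t$ is the $m$th carrier after $t$, if it exists. Then:

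- $m\le J(t)-t\le L$;
- each carrier is the target of at most $\Lambda$ rounds, at most one of which is a carrier;
- only the last $L$ rounds can lack a target.

The carriers split into at most $m$ *streams* $t,J(t),J(J(t)),\dots$

**Step 2: interpolation.** For $\lambda\in[0,1]$, let $A_t$ have density $q_t=\rho_t(Y_t,\cdot)$, where
$$Y_t=X_{\tau(t)}+\lambda(X_{t-1}-X_{\tau(t)})=\sum_{s<t}\omega_{ts}\xi_s .$$
Note that $\omega_{ts}=1$ whenever $t\ge s+m$. The values $\lambda=0$ and $\lambda=1$ give batch sizes $m$ and $1$. All expectations below refer to a fixed $\lambda$.

A *debt at round $t$* is an $\mathcal F_{t-1}$-measurable function $D$ on $\mathcal A$ that vanishes where $q_t$ does and satisfies $\int D\,dp=0$. We write
$$[D]_t=\frac{D(A_t)}{q_t(A_t)},\qquad\|D\|=\sup_a\big(\mathbb E\,D(a)^2\big)^{1/2}.$$
The variable $[D]_t$ is a martingale difference, and $\mathbb E[D]_t^2\le5\Lambda\,\mathbb E\int D^2dp$.

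For random variables, write $V\equiv V'$ if they have the same conditional expectation given the multiset of samples. The score in $\lambda$ of the ordered samples is $\sum_t[\partial_\lambda q_t]_t$, and the score of the multiset is its conditional expectation. We will construct debts $P_t$ such that
$$\sum_t[\partial_\lambda q_t]_t\equiv\sum_t[P_t]_t\qquad\text{and}\qquad\sum_t\mathbb E\int P_t^2\,dp\lesssim m^2\varepsilon.\tag{3}$$
The Fisher information of the multiset then satisfies $I(\lambda)\lesssim m^2\varepsilon$. The proposition follows from $\mathsf h\le\frac12\int_0^1\sqrt{I(\lambda)}\,d\lambda$.

We need two modifications of the densities. The first hides sample $s$ until its target, and the second reveals it at once. Set
$$\alpha^-_{is}=-\omega_{is}\mathbb 1\{s<i<J(s)\},\qquad\alpha^+_{is}=(1-\omega_{is})\mathbb 1\{s<i\},$$
with $\alpha^-_{is}=0$ if $s$ has no target. Define
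$$q^\pm_{s,i}=\rho_i(Y_i+\alpha^\pm_{is}\xi_s,\cdot),\qquad M^\pm_{s,j}=\prod_{s<i<j}\frac{q^\pm_{s,i}(A_i)}{q_i(A_i)}.$$
Each factor of $M^\pm_{s,j}$ has conditional mean $1$, and at most $L$ factors differ from $1$. If $A_s\in\mathcal Q$, then
$$|q^\pm_{s,i}/q_i-1|\le25\Lambda^2w(A_s)\le L^{-1/2}.\tag{4}$$

Let $V$ be a combination of $\xi_{s+1},\dots,\xi_{s+L}$ with deterministic coefficients in $[-1,1]$. Each $\xi_i$ has conditional mean and conditional second moment $\lesssim\varepsilon$. Hence
$$\mathbb E[|V|^2\mid\mathcal F_s]\lesssim m\varepsilon,\qquad|\mathbb E[V\mid\mathcal F_s]|\lesssim m\varepsilon.\tag{5}$$
For $M=M^\pm_{s,j}$, we also have, on $\{A_s\in\mathcal Q\}$,
$$\mathbb E[M^2\mid\mathcal F_s]\le e,\qquad\mathbb E[(M-1)^2\mid\mathcal F_s]\lesssim m\,w(A_s)^2,\qquad\mathbb E[M^2|V|^2\mid\mathcal F_s]\lesssim m\varepsilon.\tag{6}$$
The first two bounds follow from (4). For the third, $M^2$ is at most $e$ times the likelihood ratio of the process that uses densities proportional to $(q^\pm_{s,i})^2/q_i$ for $s<i<j$. These densities are at most $20\Lambda$, so (5) holds for that process as well.

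**Step 3: forwarding a debt.** Let $D$ be a debt at round $t$ that is supported on $\mathcal Q$. Put $J=J(t)$ and $\nu_t=\rho^1(Y_t,\cdot)$, and define the $\mathcal F_{J-1}$-measurable function
$$\gamma_{t\to J}(a)=M^-_{t,J}\,\frac{D(A_t)\nu_t(a)-\nu_t(A_t)D(a)}{q_t(A_t)\,q_J(a)},$$
which is set to zero outside $\mathcal Q$. Let $\mathcal N=\gamma_{t\to J}(A_J)\,M^+_{J,n+1}$. Multiplying $\mathcal N$ by the joint density $\prod_iq_i(A_i)$ gives
$$\big(D(A_t)\nu_t(A_J)-\nu_t(A_t)D(A_J)\big)\prod_{i<t}q_i(A_i)\prod_{t<i<J}q^-_{t,i}(A_i)\prod_{i>J}q^+_{J,i}(A_i).$$
The first two products involve neither sample $t$ nor sample $J$. The third involves them only through $\xi_t+\xi_J$. The expression therefore changes sign when these two samples are exchanged, and so $\mathcal N\equiv0$.

Now expand $\mathcal N$ into its martingale differences. Its conditional expectation given $\mathcal F_i$ equals $0$ for $i<t$, equals $[D]_tM^-_{t,i+1}$ for $t\le i<J$, and equals $\gamma_{t\to J}(A_J)M^+_{J,i+1}$ for $i\ge J$. We obtain
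$$[D]_t\equiv[\tilde D]_J+\sum_{i>t}\Big[[D]_t\,M^-_{t,i}\,(q_i-q^-_{t,i})\Big]_i+\sum_{i>J}\Big[\gamma_{t\to J}(A_J)\,M^+_{J,i}\,(q_i-q^+_{J,i})\Big]_i,\tag{7}$$
where
$$\tilde D=M^-_{t,J}\Big(\frac{\nu_t(A_t)}{q_t(A_t)}\,D+[D]_t\,(q_J-\nu_t)\Big).$$

**Step 4: the recursion.** At each round $j$, we split the total debt $S_j$ into a paid part $P_j$ and a forwarded part $D_j$. Let $\tilde D_t$ and $\gamma_{t\to J(t)}$ be the objects of Step 3 for $D=D_t$. Put
$$\gamma_s^-=D_s/q_s,\qquad\gamma_s^+=\sum_{t:J(t)=s}\gamma_{t\to s},$$
both set to zero outside $\mathcal Q$. The fresh debt and the total debt are
$$F_j=\partial_\lambda q_j+\sum_\pm\sum_{s<j}\gamma_s^\pm(A_s)\,M^\pm_{s,j}\,(q_j-q^\pm_{s,j}),\qquad S_j=F_j+\sum_{t:J(t)=j}\tilde D_t .$$
Set $D_j=S_j-P_j$, where $P_j$ is chosen as follows.

- If $j$ is a carrier, let $k_j$ be the number of members of its stream from $j$ onwards, and set $P_j=S_j/k_j$.
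- If $j$ is not a carrier and has a target, set $P_j=F_j\mathbb 1_{\mathcal Q^c}-\mathbb 1_{\mathcal Q}\,p(\mathcal Q)^{-1}\int_{\mathcal Q^c}F_j\,dp$.
- If $j$ is not a carrier and has no target, set $P_j=F_j$.

In every case, $D_j$ is a debt supported on $\mathcal Q$, and it vanishes if $j$ has no target. Summing (7) over $t$ gives the first half of (3).

We now prove by induction that $\|D_j\|\le1$. Assume this for all rounds before $j$. The estimates below use only this hypothesis, so their constants do not grow with $j$. By (6), the $\mathcal F_{s-1}$-measurable functions $\gamma^\pm_s$ satisfy $\|\gamma_s^\pm\|\lesssim1$ for $s<j$.

**Step 5: fresh debts.** We show that
$$\|F_j\|^2\lesssim m\varepsilon,\qquad\|\mathbb E[F_j\mid\mathcal F_{j-L}]\|\lesssim m\varepsilon.\tag{8}$$
Fix one sign and drop it from the notation. Let $u=\max\{j-L,0\}$; only rounds $s>u$ contribute to $F_j$. For $u<i\le j$, define
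$$\Sigma_i=\sum_{u<s<i}|\gamma_s(A_s)|\,w(A_s)^2M_{s,i},\qquad\Xi_i=\sum_{u<s<i}\alpha_{js}\gamma_s(A_s)\,\xi_s\,M_{s,i}.$$
By Taylor's formula, this sign contributes $-\nabla\rho_j(Y_j,a)\cdot\Xi_j$ to $F_j(a)$, up to an error of at most $5\Lambda\Sigma_j$.

The increment $\Sigma_{i+1}-\Sigma_i$ has two parts. The first is a martingale difference, bounded by $L^{-1/2}\Sigma_i$ because of (4). The second is $|\gamma_i(A_i)|w(A_i)^2$. Since $w^2\le1/m$ on $\mathcal Q$, the second part has second moment at most $\varepsilon'/m$ and conditional mean of $L^2$ norm at most $\varepsilon'$, for some $\varepsilon'\lesssim\varepsilon$. Thus $\sigma_i^2=\mathbb E\Sigma_i^2$ satisfies
$$\sigma_{i+1}^2\le(\sigma_i+\varepsilon')^2+\frac{2\sigma_i^2}L+\frac{2\varepsilon'}m\le\Big(1+\frac3L\Big)\sigma_i^2+(1+L)\varepsilon'^2+\frac{2\varepsilon'}m .$$
Iterating at most $L$ times gives $\mathbb E\Sigma_i^2\lesssim m^2\varepsilon^2+\varepsilon\lesssim\varepsilon$.

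Similarly, $\Xi_{i+1}-\Xi_i$ is a martingale difference bounded by $25\Lambda^2\Sigma_i$, plus the term $\alpha_{ji}\gamma_i(A_i)\xi_i$. The latter has second moment $\lesssim\varepsilon$. Its conditional mean has $L^2$ norm $\lesssim\varepsilon$, because $\gamma_i(A_i)$ does not depend on $G_i$. Summing the increments shows that $\mathbb E|\Xi_j|^2\lesssim m\varepsilon$, and that $\mathbb E[\Xi_j\mid\mathcal F_u]$ and $\mathbb E[\Sigma_j\mid\mathcal F_u]$ have $L^2$ norm $\lesssim m\varepsilon$.

This gives the first bound in (8) for the chosen sign. For the second, replace $\nabla\rho_j(Y_j,a)$ by the $\mathcal F_u$-measurable vector $\nabla\rho_j(X_u,a)$. The error is at most $5\Lambda|Y_j-X_u|\,|\Xi_j|$. By (5) and the conditional Cauchy–Schwarz inequality, its conditional mean has $L^2$ norm $\lesssim m\varepsilon$.

The remaining term is $\partial_\lambda q_j=\nabla\rho_j(Y_j,\cdot)\cdot(X_{j-1}-X_{\tau(j)})$. It is handled in the same way, with (5) in place of the bounds on $\Xi_j$. This proves (8).

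**Step 6: forwarded debts.** Let $t$ be a round with $J=J(t)\le j$, and write $M=M^-_{t,J}$. By definition,
$$|\tilde D_t(a)|\lesssim M\,\mathbb 1_{\mathcal Q}(A_t)\,\big(|D_t(a)|+|D_t(A_t)|\big).\tag{9}$$
Moreover, $\mathbb E[\tilde D_t\mid\mathcal F_{t-1}]=D_t+\mathbb E\big[[D_t]_tMq_J\mid\mathcal F_{t-1}\big]$.

Under the law tilted by $M$, and given $\mathcal F_{t-1}$, the vector $Y'=Y_J-\xi_t$ is independent of sample $t$. Averaging $q_J(a)=\rho^1(Y'+\xi_t,a)$ over $G_t$ gives $\rho^1(Y',a)$, up to an error $\lesssim w(A_t)^2$. The main term contributes nothing because $\int D_t\,dp=0$. Hence
$$\|\mathbb E[\tilde D_t\mid\mathcal F_{t-1}]-D_t\|\lesssim\varepsilon.\tag{10}$$

Call a debt $I$ at round $J$ *small* if $\|I\|^2\lesssim m\varepsilon$ and $\|\mathbb E[I\mid\mathcal F_{J-2L}]\|\lesssim m\varepsilon$.

If $t$ is not a carrier, then $D_t$ is a fixed bounded linear image of $F_t$, so it satisfies the bounds (8) at round $t$. By (6), (9) and (10), $\tilde D_t$ is small.

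If $t$ is a carrier, then $\nu_t=q_t$, and we claim that
$$\tilde D_t-D_t=(M-1)D_t+M[D_t]_t(q_J-q_t)$$
is small. The bound on the conditional mean follows from (10). For the second moment, let $v_t=\min\{1,|X_{t-1}-X_{\tau(t)}|\}$. Then $|q_J-q_t|\lesssim v_t+|\xi_t|+|Y_J-X_t|$, and (6) gives
$$\|\tilde D_t-D_t\|^2\lesssim m\varepsilon+\|v_tD_t\|^2 .$$
Now $|D_t|\le|F_t|+\sum_{s:J(s)=t}|\tilde D_s|$. For each such $s$ we have $\tau(t)\ge s$, so $v_t$ involves only samples after $s$. Then (9) and the last bound in (6) give $\|v_t\tilde D_s\|^2\lesssim m\varepsilon$. Together with (8), this proves the claim.

**Step 7: summation.** If $j$ is not a carrier, then $\|D_j\|^2\lesssim m\varepsilon$, so $\|D_j\|\le1$ for large $c_0$.

Suppose that $j$ is a carrier, and let $j'$ be its predecessor in its stream. Put $I_j=S_j-D_{j'}$, or $I_j=S_j$ if there is no predecessor. By Steps 5 and 6, $I_j$ is small. Since $D_{j'}=k_jP_{j'}$, we have
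$$P_j=\sum_{i}\frac{I_i}{k_i},$$
where $i$ runs over the members of the stream up to $j$.

Members of a stream are at least $m$ rounds apart. The centered terms $I_i-\mathbb E[I_i\mid\mathcal F_{i-2L}]$ therefore split into $2\Lambda$ orthogonal families, and
$$\|P_j\|\lesssim\Big(m\varepsilon\sum_{k\ge k_j}k^{-2}\Big)^{1/2}+m\varepsilon\sum_{k\le n}k^{-1}\lesssim\sqrt{\frac{m\varepsilon}{k_j}}+m\varepsilon.\tag{11}$$
As $k_jm\le n+m$, this gives
$$\|D_j\|\le k_j\|P_j\|\lesssim\sqrt{(n+m)\varepsilon}.$$
So $\|D_j\|\le1$ for large $c_0$, which closes the induction.

It remains to add up the payments.

- By (11), each of the at most $m$ streams contributes $\lesssim m\varepsilon+(n/m+1)m^2\varepsilon^2\lesssim m\varepsilon$.
- Each non-carrier with a target contributes at most $2p(\mathcal Q^c)\|F_j\|^2\lesssim m^2\varepsilon^2$, and there are at most $n$ of them.
- Each non-carrier without a target contributes $\lesssim m\varepsilon$, and there are at most $L$ of them.

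The total is $\lesssim m^2\varepsilon$, which proves (3). ∎

### B.2 Proof of Proposition 2

By convexity, it suffices to prove the bound conditionally on $\Theta=\theta$, for $\theta$ in the support of the prior. The pairs $(A_t,G_t)$ then determine the samples. Let $p$ be the prior law of $A^\star$.

For $\theta'$ in the support, put $v=U^{-1}(\theta'-\theta)$ and $\phi(\theta')=(v,-vv^\top/2)$. Then $|\phi|\le2$, where matrices carry the Frobenius norm. The log-likelihood ratio of $\theta'$ to $\theta$ for one sample is $\langle\phi(\theta'),\xi^0(a,g)\rangle$, where
$$\xi^0(a,g)=\big(g\,Ua,\ Ua(Ua)^\top\big).$$
Thompson Sampling is therefore the sampling rule with statistic $\xi^0$ and densities
$$\rho^\star(x,a)=\frac{\mathbb E\big[e^{\langle x,\phi(\Theta')\rangle}\mid\psi^\star(\Theta')=a\big]}{\mathbb E\big[e^{\langle x,\phi(\Theta')\rangle}\big]},$$
where $\Theta'$ follows the prior. The gradient of $\log\rho^\star$ is a difference of two tilted means of $\phi$, and its Hessian is a difference of two tilted covariances. Both have norm at most $4$, and $|\log\rho^\star(x,a)|\le4|x|$.

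We now truncate. Let $\bar g=\sqrt{6\log(2K)}$, and let $\xi$ be $\xi^0$ with $g$ clipped to $[-\bar g,\bar g]$. Condition 1 of Definition 3 holds with $w(a)=(\bar g+b)|Ua|$ and with $\varepsilon'=(\bar g+b)^2\varepsilon$ in place of $\varepsilon$.

Let $r=C_1\log^{3/4}(2K)$ for a large constant $C_1$ depending on $B$. Let $\chi(x)=x\,\varphi(|x|/(r+1))$, where $\varphi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Then $\rho(x,a)=\rho^\star(\chi(x),a)$ satisfies condition 2 with $\Lambda=\lceil Ce^{8(r+1)}\rceil$.

Set $\kappa_K=3\Lambda^{c_0}(\bar g+b)^2$. Proposition 1 applies to the truncated rule and gives $\mathsf h^2\le\Lambda^{c_0}m^2\varepsilon'+K^{-2}$.

For either batch size, the original and truncated processes can be coupled to agree unless some $|G_t|$ exceeds $\bar g$ or some $|X_t|$ exceeds $r+1$. The first event has probability at most $K^{-2}$.

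For the second event, we use Pinelis' inequality [17, Theorem 3.4]. It states that a Hilbert-space martingale with increments bounded by $\ell$, and total conditional variance at most $\sigma^2$, leaves the ball of radius $r$ with probability at most $2(e\sigma^2/(r\ell))^{r/\ell}$.

In the truncated process, the total drift of $X_t$ and its total conditional variance are both at most $n\Lambda\varepsilon'\le1/\Lambda$. The martingale increments are bounded by $\ell=2b(\bar g+b)$. For large $C_1$, the probability of the second event is thus at most
$$2\Lambda^{-r/\ell}\le2e^{-8r^2/\ell}\le K^{-2}.$$
The triangle inequality completes the proof. ∎

### B.3 Proof of Proposition 3

Let $\mathcal A=\{e_1,e_2,e_3\}$, $c_1=1/200$ and $\gamma=c_1/\sqrt T$, and let $\ell$ be a large constant. The prior gives mass $1/2$ to $\theta^\circ=(\ell,\ell,2\ell)$ and mass $1/4$ to each of $\theta^\pm=(\pm\gamma,0,-3\ell\pm\ell)$. The optimal actions for $\theta^\circ$, $\theta^+$ and $\theta^-$ are $e_3$, $e_1$ and $e_2$. Let $m\in\{1,2\}$. Below, $o(1)$ refers to $\ell\to\infty$, uniformly in $t$ and $T$.

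Let $F$ be an event determined by $Z^{\tau(t)}$ on which $\sum_{i\le\tau(t)}\langle A_i,\theta-\theta'\rangle^2\ge s$. Writing $P_\theta$ for the law of $Z^{\tau(t)}$ given $\Theta=\theta$, Bayes' rule gives
$$\mathbb P[\Theta=\theta,\ \hat\Theta_t=\theta',\ F]\le\int_F\sqrt{dP_\theta\,dP_{\theta'}}\le e^{-s/8}.\tag{12}$$

Call round $t$ *confused* if exactly one of $\Theta$ and $\hat\Theta_t$ equals $\theta^\circ$. Every action separates $\theta^\circ$ from $\theta^\pm$ by at least $\ell/2$. By (12), the expected number of confused rounds after the first batch is $o(1)$. Hence the regret equals $\gamma\sum_t\pi_t+O(\ell)$, where
$$\pi_t=\mathbb P\big[\{\Theta,\hat\Theta_t\}=\{\theta^+,\theta^-\}\big].$$

Let $t>m$, and let $E_t$ be the event that $e_3$ is not played up to round $t$. Outside $E_t$, either $e_3$ is played in the first batch, so that (12) applies with $s=4\ell^2$, or it is played in a later confused round. The complement of $E_t$ therefore contributes $o(1)$ to $\pi_t$.

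Under each of $\theta^\pm$, the event $E_t$ has probability $2^{-m}-o(1)$. On $E_t$ only the first two coordinates are observed. By Pinsker's inequality, the probabilities of any subevent of $E_t$ under $\theta^+$ and $\theta^-$ thus differ by at most $c_1$. It follows that $|\pi_t-2^{-m-2}|\le c_1+o(1)$.

For a large fixed $\ell$, the regret of TS exceeds that of 2-TS by at least $c_1(1/16-4c_1)\sqrt T-O(\ell)$. ∎

### B.4 Proof of Proposition 4

The construction uses Shamir's secret sharing [18]. Let $k=4T$, and identify the action set $\{0,1\}^k$ with the field $\mathbb F$ of $2^k$ elements. A parameter is $\theta=(x,c_1,\dots,c_k)\in\mathbb F^{k+1}$.

The action $x$ has reward $1$. For $a\ne x$, let $j(a,x)$ be the first position where the two strings differ. The reward of $a$ is a fixed injective encoding in $[0,1/2]$ of the pair
$$\big(j(a,x),\ c_{j(a,x)}+ax\big).$$

**TS under the uniform prior.** Observing the index $j$ reveals the first $j$ bits of $x$. The next action agrees with these bits, so no index is observed twice. Each $c_j$ is therefore used at most once, and the second component reveals nothing about $x$.

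The known prefix of $x$ thus grows by independent geometric variables of mean $2$. By Markov's inequality, with probability at least $1/2$ the sum of the first $T$ of them is at most $4T$. In that case, all $T$ rounds have regret at least $1/2$. Hence the regret is at least $T/4$.

**2-TS under any prior.** At the start of a batch, $x$ and the two actions $a,a'$ are conditionally i.i.d. The batch identifies $x$ if $x\in\{a,a'\}$. It also identifies $x$ if the three strings are distinct and $j(a,x)=j(a',x)$, because subtracting the two observations then gives $(a-a')x$.

Condition on the multiset $\{x,a,a'\}$. If it contains a repetition, the first event has probability at least $2/3$. Otherwise, exactly one of the three strings separates from the other two first. That string is $x$ with probability $1/3$, and then the second event occurs.

Each batch therefore identifies $x$ with conditional probability at least $1/3$, after which no regret is incurred. The expected number of batches until then is at most $3$, so the regret is at most $6$. ∎
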